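# Gaussian Markov Processes with Nearly Fractional Increments

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $H\in(0,1)$ with $H\ne 1/2$. We ask how closely the increment covariances of an $m$-dimensional Gaussian Markov process started at zero can match $(t-s)^{2H}I$, in relative operator norm and uniformly over $s<t$. We prove that the error is at least a constant multiple of $\rho(m)^{-2H-1}+(\log 16m)^{-2H-1/2}$, where $\rho(m)$ is the Radon–Hurwitz number. We construct processes attaining this bound to within a power of $\log\log 16m$ for every $m$. They attain it to within a constant when $m$ is a power of two, and also when the odd part of $m$ is sufficiently large relative to $\rho(m)$. In particular, the least error is bounded away from zero over all odd dimensions. The examples are time-varying linear images of one Gaussian vector. For $H<1/2$ they can be made non-degenerate, while for $H>1/2$ any process with error below one is degenerate.

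# 1 Introduction

The Markov property severely restricts a Gaussian process with stationary increments. Under smoothness assumptions, Fendick [1] derives the covariance kernel $s(\alpha-\beta t)$ for $s\le t$, so that an increment of length $h$ has covariance $\alpha h-\beta h^2$. The definition of stationary increments in [1] concerns one increment at a time: $X(t)-X(s)$ must be distributed as $X(t-s)$. For a vector process, this constrains only the symmetric part of the kernel.

We determine how much rigidity remains when smoothness is dropped and stationarity holds up to a small relative error. Our test is whether the increment covariance can follow a fractional power law. Let $\{X(t):0\le t<T\le\infty\}$ be a zero-mean Gaussian Markov process in $\mathbb R^m$ with $X(0)=0$ and kernel $\Gamma(t,s)=E[X(t)X(s)^\top]$. Define its *error* as

$$\sup_{0\le s<t<T}\big\|(t-s)^{-2H}\operatorname{Cov}\big(X(t)-X(s)\big)-I\big\|,\tag{1.1}$$

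where $\|\cdot\|$ is the operator norm. If $X$ lists asset returns, a small error means that every portfolio has nearly the variance of a fractional Brownian motion over every holding period. Let $\varepsilon_H(m)$ be the infimum of (1.1) over all such processes. The zero process shows that $\varepsilon_H(m)\le1$.

Throughout, $H\in(0,1)$ and $H\ne1/2$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $H$. Write $m$ as $2^\nu$ times an odd number, with $\nu=4a+b$ and $0\le b\le3$, and set

$$\rho=\rho(m)=8a+2^b,\qquad \ell=\log 16m .$$

Then $2\nu\le\rho\le2\nu+2$. Theorems 1, 2, and 3 together give

$$c\big(\rho^{-2H-1}+\ell^{-2H-1/2}\big)\le\varepsilon_H(m)\le C\min\Big\{\rho^{-2H-1/2},\ \rho^{-2H-1}+\big(\ell/\log^3\ell\big)^{-2H-1/2}\Big\}.\tag{1.2}$$

Thus the exclusion of fractional power laws is stable, uniformly in $m$, over any set of dimensions on which $\nu$ is bounded, and over no other set. Corollary 1 identifies two ranges in which (1.2) is sharp up to constants. Between them we leave a gap of at most a constant times $(\log\ell)^{6H+3/2}$.

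The skew part of the kernel matters even in the exact, smooth case. Let $W$ be a planar Brownian motion and $J$ the rotation through a right angle. The Markov process $\cos t\,e^{tJ}W(\tan t)$ on $[0,\pi/2)$ has kernel $\cos t\sin s\,e^{(t-s)J}$ for $s\le t$, and its increment covariance is $\frac12\sin(2(t-s))I$. The multivariate characterization in [1] therefore needs an additional hypothesis. None of our proofs uses it.

Markovian approximations of fractional Brownian motion, such as those of Carmona and Coutin [2] and Bayer and Breneis [3], control one linear functional of a large state vector. The error (1.1) controls all linear functionals, and we know of no earlier quantitative study of it. Closest to our examples are the curves with $|F(t)-F(s)|$ near $|t-s|^H$ constructed by Kahane [4] for $H=1/2$ and by Talagrand [5] for all $H$. Their rates do not meet our lower bound, so the proof of Theorem 2 includes the auxiliary estimate that we need.

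Our lower bounds reduce to statements about almost anticommuting matrices. One follows from a theorem of Adams, Lax, and Phillips [6]. The other, Lemma 3, shows that $n$ such matrices require dimension exponential in $n$ even with pairwise errors of order $n^{-1/2}$. For the related problem of overlapping qubits, Chao, Reichardt, Sutherland, and Vidick [7] obtain an exponential bound at errors of order $1/n$. They also build examples by applying Clifford matrices to nearly orthogonal vectors, as we do in Theorem 2. Regev and Vidick [8] and Pellegrino and Raposo [9] give dimension bounds based on group representations. We use instead the entropy argument of Nayak [10] and a projection inequality of the kind used by Sen [11].

Theorem 3 requires matrices whose order contains far fewer factors of two than a Clifford construction of the same accuracy allows. We obtain them by Toeplitz quantization; see Bordemann, Meinrenken, and Schlichenmaier [12] for background. The idea that topology yields approximate matrix relations with no exact counterpart goes back to Voiculescu [13]. Our count of factors of two is in the spirit of Atiyah and Hirzebruch [14], although it is elementary.

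## 1.1 Organization of the Paper

Section 2 proves the lower bound in (1.2). Section 3 gives examples of optimal order when $m$ is a power of two, and discusses degeneracy. Section 4 treats general dimensions. Section 4.1 constructs a family of curves indexed by a complex projective space, and Section 4.2 converts that family into one matrix-valued curve.

# 2 Lower Bounds for Gaussian Markov Processes

*Theorem 1: For every $m\ge1$ and $0<T\le\infty$,*

$$\varepsilon_H(m)\ge c\big(\rho^{-2H-1}+\ell^{-2H-1/2}\big).$$

Three lemmas prepare the proof. The first shows that fresh noise is negligible near a suitable time. It is here that $H\neq1/2$ is needed. For real square matrices, write

$$A\circ B=\tfrac12(AB^\top+BA^\top).$$

*Lemma 1: If $X$ has error $\varepsilon<1$, then for every $N$ there are $m\times m$ matrices $M_0,\dots,M_N$ with*

$$\big\|(M_i-M_j)\circ(M_i-M_j)-|i-j|^{2H}I\big\|\le\varepsilon|i-j|^{2H}.\tag{2.1}$$

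*Proof:* By (1.1), $\Gamma$ is continuous and $\Gamma(t,t)$ is invertible for $t>0$. Fix $t_0\in(0,T)$ and put $f(t)=\Gamma(t,t_0)\Gamma(t_0,t_0)^{-1}$. This matrix is invertible on some interval $[t_0,t_1]$ with $t_1>t_0$.

For $s\le t$ in that interval, the Markov property gives $f(t)=\Gamma(t,s)\Gamma(s,s)^{-1}f(s)$. Hence $U(t)=f(t)^{-1}X(t)$ is a martingale, and

$$X(t)-X(s)=\big(f(t)-f(s)\big)U(s)+f(t)\big(U(t)-U(s)\big)\tag{2.2}$$

is a sum of independent terms.

The function $\tau(t)=E|U(t)|^2$ is nondecreasing. By (2.2), the ratio $(\tau(t)-\tau(s))/(t-s)^{2H}$ is bounded. If $H>1/2$, then $\tau$ is therefore constant, and we take any $s\in(t_0,t_1)$. If $H<1/2$, we take for $s$ a point where $\tau$ is differentiable. In both cases,

$$E|U(s+h)-U(s)|^2=\tau(s+h)-\tau(s)=o(h^{2H}).$$

The matrices $h^{-H}\big(f(s+ih)-f(s)\big)(\operatorname{Cov}U(s))^{1/2}$, for $0\le i\le N$, stay bounded as $h\downarrow0$. By (1.1) and (2.2), their limits along a subsequence satisfy (2.1). ∎

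*Lemma 2: If $X$ has error $\varepsilon<1$, then for every $n$ there are $m\times m$ matrices $A_1,\dots,A_n$ satisfying*

$$\|A_i\circ A_j-\delta_{ij}I\|\le\eta\quad\text{for all }i,j,\tag{2.3}$$

*with $\eta=C\varepsilon n^{2H}$.*

*Proof:* For real sequences $x$ and $y$ that each sum to zero,

$$\Big(\sum_i x_iM_i\Big)\circ\Big(\sum_j y_jM_j\Big)=-\frac12\sum_{i,j}x_iy_j\,(M_i-M_j)\circ(M_i-M_j).$$

Let $D_i=M_{Ki}-2M_{Ki+1}+M_{Ki+2}$, with an integer $K\ge4$. By (2.1),

$$\|D_i\circ D_j-G_{ij}I\|\le C\varepsilon(Kn)^{2H},$$

where $-2G_{ij}$ is the fourth central difference of $|x|^{2H}$ at $K(i-j)$. Thus $G_{ii}=4-4^H>0$, and $|G_{ij}|\le C(K|i-j|)^{2H-4}$ for $i\ne j$.

Fix $K=K(H)$ so that the absolute row sums of $G/(4-4^H)-I$ are at most $1/2$. By the binomial series, the absolute row sums of $G^{-1/2}$ are at most $C$. Take $A_i=\sum_j(G^{-1/2})_{ij}D_j$. ∎

The next proof uses the entropy $S(\sigma)=-\operatorname{tr}\sigma\log_2\sigma$ of a density matrix, that is, a positive semi-definite matrix of trace one. Let $h$ be the binary entropy function. For density matrices $\sigma_0,\sigma_1$ and a symmetric matrix $B$ with $B^2=I$, Holevo's bound and Fano's inequality give

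$$S\Big(\frac{\sigma_0+\sigma_1}2\Big)\ge\frac{S(\sigma_0)+S(\sigma_1)}2+1-h\Big(\frac12+\frac14\operatorname{tr}B(\sigma_0-\sigma_1)\Big);\tag{2.4}$$

see Nayak [10].

*Lemma 3: If real $m\times m$ matrices $A_1,\dots,A_n$ satisfy (2.3) with $\eta\le1/(8\sqrt n)$, then $n\le6\log_2(8m^2)$.*

*Proof:* The orthogonal polar factor $O_i$ of $A_i$ satisfies $\|O_i-A_i\|\le\eta$. Hence $\|O_i\circ O_j\|\le4\eta$ for $i\ne j$. The matrices

$$R_i=\begin{pmatrix}0&O_i\\O_i^\top&0\end{pmatrix}$$

are symmetric involutions. The matrix $R_iR_j+R_jR_i$ is block diagonal with blocks $2\,O_i\circ O_j$ and $2\,O_i^\top(O_i\circ O_j)O_i$. Its norm is therefore at most $8\eta$ for $i\ne j$.

Give the $2m\times2m$ matrices the inner product $\langle Y,Y'\rangle=\operatorname{tr}(Y^\top Y')/(2m)$, with norm $\|\cdot\|_2$. Fix $j$, and define orthogonal projections on this space by

$$P_iY=\tfrac12(Y-R_iYR_i)\ \text{ for } i\ne j,\qquad P_jY=\tfrac12(Y+R_jYR_j).$$

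Then $\|R_j-P_iR_j\|_2\le4\eta$ for all $i$. For any $Y$, Pythagoras' theorem gives

$$\|R_j-P_iY\|_2^2\le\|R_j-P_iR_j\|_2^2+\|R_j-Y\|_2^2 .$$

Iterating, we obtain $\|R_j-P_1\cdots P_nR_j\|_2\le4\eta\sqrt n\le1/2$.

Let $x$ be uniform on $\{0,1\}^n$, and put $|x|=\sum_i x_i$ and $W_x=R_1^{x_1}\cdots R_n^{x_n}$. Averaging over the independent bits yields

$$E\big[(-1)^{|x|-x_j}\langle W_x,R_jW_xR_j\rangle\big]=\big\langle R_j,E[(-1)^{|x|-x_j}W_xR_jW_x^\top]\big\rangle=\langle R_j,P_1\cdots P_nR_j\rangle\ge\tfrac12 .$$

Let $e_0,e_1$ be an orthonormal basis of $\mathbb R^2$. The unit vectors $\psi_x=W_x\otimes e_{|x|\bmod 2}$ lie in a space of dimension $8m^2$. The symmetric involution $B_j(Y\otimes e_a)=(-1)^aR_jYR_j\otimes e_a$ satisfies

$$E\big[(-1)^{x_j}\langle\psi_x,B_j\psi_x\rangle\big]\ge\tfrac12.$$

Let $S_j$ be the expected entropy of $E[\psi_x\psi_x^\top\mid x_1,\dots,x_j]$. Apply (2.4) with $B=B_j$, conditionally on $x_1,\dots,x_{j-1}$. By the concavity of $h$,

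$$S_{j-1}-S_j\ge1-h(3/4)>1/6.$$

Since $S_0\le\log_2(8m^2)$ and $S_n=0$, the lemma follows. ∎

*Proof of Theorem 1:* It suffices to consider a process with error $\varepsilon<1$. By Adams, Lax, and Phillips [6], any $\rho(m)+1$ real $m\times m$ matrices have a nontrivial linear combination that is singular. Apply Lemma 2 with $n=\rho+1$, and choose a unit vector $x$ for which $A=\sum_i x_iA_i$ is singular. Then

$$1\le\|AA^\top-I\|\le\eta\Big(\sum_i|x_i|\Big)^2\le C\varepsilon n^{2H+1}.$$

Next apply Lemma 2 with $n=\lfloor6\log_2(8m^2)\rfloor+1\le C\ell$. Lemma 3 forces $C\varepsilon n^{2H}>1/(8\sqrt n)$. The two bounds together prove the theorem. ∎

# 3 Examples from Hurwitz–Radon Matrices

Call $M:[0,\infty)\to\mathbb R^{m\times m}$ a *matrix curve of order $m$ with error at most $\varepsilon$* if $M(0)=0$ and

$$\big\|(t-s)^{-2H}(M(t)-M(s))(M(t)-M(s))^\top-I\big\|\le\varepsilon\quad\text{for all }s<t.\tag{3.1}$$

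If $\varepsilon<1$, then $M(t)$ is invertible for $t>0$. For a standard Gaussian vector $Z$, the process $X(t)=M(t)Z$ is then Markov, because its value at any positive time determines $Z$. Thus (3.1) implies $\varepsilon_H(m)\le\varepsilon$.

*Theorem 2: For every $m$ there is a matrix curve of order $m$ with error at most $C\rho^{-2H-1/2}$. Hence $\varepsilon_H(m)\le C\rho^{-2H-1/2}$.*

Both of our constructions start from a wavelet expansion of the type introduced by Meyer, Sellan, and Taqqu [15]. Let $\psi$ be a real Meyer wavelet, so that $\hat\psi$ is smooth with compact support away from zero. Define a real Schwartz function $\Psi$ by $\hat\Psi(\omega)=c_H|\omega|^{-H-1/2}\hat\psi(\omega)$. For $\lambda=(j,k)\in\mathbb Z^2$ and $s<t$, put

$$\phi_\lambda(t)=2^{-jH}\big(\Psi(2^jt-k)-\Psi(-k)\big),\qquad b_\lambda=\frac{\phi_\lambda(t)-\phi_\lambda(s)}{(t-s)^H}.$$

Parseval's identity, applied to $(e^{i\omega t}-e^{i\omega s})|\omega|^{-H-1/2}$, shows that $c_H$ can be chosen so that $\sum_\lambda b_\lambda^2=1$ for all $s<t$.

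Let $\prec$ be the lexicographic order on $\mathbb Z^2$. Write $j_\lambda=j$ for the *level* of $\lambda$, and put $\xi_\lambda=2^{-j}k$. With $\theta=\frac12\min(H,1-H)$, define

$$d(\lambda,\mu)=2^{\theta|j_\lambda-j_\mu|}\big(1+2^{\min(j_\lambda,j_\mu)}|\xi_\lambda-\xi_\mu|\big).$$

*Lemma 4: There is $C_0=C_0(H)\ge1$ such that, for all $\lambda$ and $r>0$, the set $\mathcal N_r(\lambda)=\{\mu\prec\lambda:d(\lambda,\mu)\le r\}$ has at most $C_0r$ elements. Uniformly in $s<t$,*

$$\sum_\lambda|b_\lambda|\le C\qquad\text{and}\qquad\sum_{d(\lambda,\mu)>r}|b_\lambda b_\mu|\le Cr^{-2H}.\tag{3.2}$$

*Proof:* Level $j_\lambda-i$ contributes at most $2r2^{-\theta i}$ elements to $\mathcal N_r(\lambda)$. Summing over $i\ge0$ gives the count.

Doubling $s$ and $t$ shifts the levels of the $b_\lambda$ by one, and $d$ is invariant under that shift. We may therefore assume $1\le t-s<2$. Put

$$x_\lambda=1+2^{j_\lambda}\min(|s-\xi_\lambda|,|t-\xi_\lambda|),\qquad\beta_j=\min(2^{-jH},2^{j(1-H)}).$$

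The decay of $\Psi$ for $j_\lambda\ge0$, and of $\Psi'$ for $j_\lambda<0$, gives $|b_\lambda|\le C\beta_{j_\lambda}x_\lambda^{-4}$. The sum of $x_\lambda^{-2}$ over any one level is bounded. This proves the first estimate in (3.2).

For $\lambda,\mu$ at levels $j\ge j'$, we have $d(\lambda,\mu)\le4x_\lambda x_\mu2^{\theta(j-j')+\max(j',0)}$. Since $1_{\{d>r\}}\le\min(1,d^2/r^2)$, the second sum in (3.2) is at most

$$C\sum_{j\ge j'}\beta_j\beta_{j'}\min\big\{1,\ r^{-2}4^{\theta(j-j')+\max(j',0)}\big\}.$$

The terms with $j'\ge0$ and $j-j'=i$ total at most $C2^{-iH}(2^{\theta i}/r)^{2H}$, which is summable in $i$ because $\theta<1/2$. For $j'<0$, use $\min(1,y^2)\le y^{2H}$ and $\beta_j\le2^{-2\theta|j|}$. Each term is then at most $r^{-2H}2^{-2\theta(1-H)(|j|+|j'|)}$, which is also summable. ∎

We also need Šidák's inequality [16]: centered jointly Gaussian variables satisfy $P(|\zeta_i|\le a_i\text{ for all }i)\ge\prod_iP(|\zeta_i|\le a_i)$. Its use to find a long vector in an intersection of slabs follows Gluskin [17].

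*Proof of Theorem 2:* Let $r=\rho/(2C_0)$. We first find unit vectors $u_\lambda\in\mathbb R^\rho$ such that, for $\mu\prec\lambda$,

$$\langle u_\lambda,u_\mu\rangle=0\ \text{ if }d(\lambda,\mu)\le r,\qquad|\langle u_\lambda,u_\mu\rangle|\le\frac{C2^{iH}}{\sqrt\rho}\ \text{ if }2^ir<d(\lambda,\mu)\le2^{i+1}r,\ i\ge0.\tag{3.3}$$

By compactness it suffices to treat finitely many indices, which we do in increasing order. Let $g$ be a standard Gaussian vector in the orthogonal complement of the vectors already chosen with $\mu\in\mathcal N_r(\lambda)$. This space has dimension at least $\rho/2$, so

$$P(|g|^2\le\rho/8)\le e^{3\rho/16}Ee^{-3|g|^2/2}\le e^{3\rho/16}2^{-\rho/2}<e^{-\rho/10}.$$

The $i$th range in (3.3) contains at most $2^i\rho$ indices $\mu$. By Šidák's inequality, the bounds $|\langle g,u_\mu\rangle|\le K2^{iH}$ hold in all ranges with probability at least

$$\prod_{i\ge0}\big(1-e^{-K^24^{iH}/2}\big)^{2^i\rho}\ge e^{-\rho/10},$$

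provided that $K=K(H)$ is large. Some $g$ therefore satisfies all these bounds and has $|g|^2>\rho/8$. Take $u_\lambda=g/|g|$.

Set $F(t)=\sum_\lambda\phi_\lambda(t)u_\lambda$. By (3.2) and (3.3),

$$\Big|\frac{|F(t)-F(s)|^2}{(t-s)^{2H}}-1\Big|\le C\sum_{i\ge0}2^{iH}\rho^{-1/2}(2^ir)^{-2H}\le C\rho^{-2H-1/2}.$$

The Hurwitz–Radon theorem provides real $m\times m$ matrices $E_1,\dots,E_\rho$ with $E_i\circ E_j=\delta_{ij}I$. The required curve is $M(t)=\sum_iF_i(t)E_i$. ∎

The processes $M(t)Z$ receive no noise after time zero. Whether this can be avoided depends on $H$.

*Proposition 1: If $H<1/2$ and a matrix curve has error at most $\varepsilon<1$, then for every $\varepsilon'>\varepsilon$ there is a Gaussian Markov process of the same dimension, with error at most $\varepsilon'$, whose finite-dimensional distributions at distinct positive times are non-degenerate. If $H>1/2$, no process with error less than one has that non-degeneracy property.*

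*Proof:* Let $W$ be a standard Brownian motion in $\mathbb R^m$. For $\kappa>0$, put $X(t)=M(t)\,t^{-\kappa}W(t^{2\kappa})$ and $X(0)=0$. This process is Markov and non-degenerate. Its increment covariance differs from that of $M(t)Z$ by $2(1-(s/t)^\kappa)\,M(t)\circ M(s)$. The additional error is at most

$$4\kappa\sup_{x>1}\frac{x^H\log x}{(x-1)^{2H}},$$

and the supremum is finite for $H<1/2$. Take $\kappa$ small. For $H>1/2$, the martingale $U$ in the proof of Lemma 1 is constant, so $X(t_0)$ determines $X(t_1)$. ∎

# 4 Examples in General Dimensions

Theorem 2 makes no use of the odd part of $m$. A large odd part improves the exponent of $\rho$ to the one in Theorem 1.

*Theorem 3: For every $m$ there is a matrix curve of order $m$ with error at most*

$$C\big(\rho^{-2H-1}+(\ell/\log^3\ell)^{-2H-1/2}\big).$$

*The same bound therefore holds for $\varepsilon_H(m)$.*

Throughout this section, $q$ is an integer that is sufficiently large in terms of $H$. Set

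$$\sigma=\frac{2H+1}{2H+1/2},\quad p=\lceil q^\sigma\log q\rceil,\quad K=2p\lceil q^{2/H}\rceil,\quad L=\lceil\theta^{-1}\log_2(qK)\rceil,\quad n=2Lp.$$

Note that $\sigma>1$ and $n\le Cq^\sigma\log^2q$. A function $f$ on the unit sphere of a complex space is *invariant* if $f(e^{i\varphi}z)=f(z)$ for all real $\varphi$.

## 4.1 A Family of Curves

We seek curves in $\mathbb C^n$ that lie in a moving hyperplane $w(z)^\perp$. The first step supplies the vectors from which they will be built, together with the normal $w(z)$.

*Lemma 5: There are unit vectors $v_\lambda\in\mathbb R^n$ for $\lambda\in\mathbb Z^2$, a complex subspace $\mathcal Z\subset\mathbb C^n$ of codimension $2q$ with unit sphere $\mathbb S$, and a map $w$ from $\mathbb S$ to the unit sphere of $\mathbb C^n$, with the following properties.*

*(i) The vectors $v_{(j,k)}$ and $v_{(j',k')}$ are orthogonal if $0<|j-j'|<L$, and also if $j=j'$ and $0<|k-k'|\le p$. If $j=j'$ and $0<|k-k'|<K$, their inner product is $O(\sqrt{(\log q)/p})$.*

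*(ii) The map $w$ is $q^C$-Lipschitz, $w(e^{i\varphi}z)=e^{i\varphi}w(z)$, and $\operatorname{Re}\langle z,w(z)\rangle\ge0$.*

*(iii) $|\langle v_\lambda,w(z)\rangle|^2\le C/q$ for all $\lambda$ and $z$.*

*Proof:* For $0\le a<K/p$, let $v_{ap},\dots,v_{ap+p-1}$ be a uniformly random orthonormal basis of summand $a\bmod2$ of $\mathbb R^p\oplus\mathbb R^p$. Choose these bases independently, and extend the sequence with period $K$. Let $v_{(j,k)}$ be the copy of $v_k$ in summand $j\bmod L$ of $(\mathbb R^{2p})^L=\mathbb R^n$. This gives the orthogonality in (i). Let $\mathcal D$ be the resulting list of $LK$ vectors.

A uniform unit vector $\zeta\in\mathbb R^p$ satisfies $Ee^{\langle y,\zeta\rangle}\le e^{|y|^2/(2p)}$. Hence, for fixed unit vectors $x\in\mathbb R^K$ and $y\in\mathbb R^{2p}$,

$$P\Big(\big|\big\langle y,\textstyle\sum_kx_kv_k\big\rangle\big|>t\Big)\le2e^{-pt^2/2}.$$

The same tail bound holds for the inner product of two vectors from different bases. A union bound over $K^2$ pairs gives the rest of (i) with probability at least $3/4$.

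Next take a union bound over the at most $K^q$ supports of size $q$ for $x$, and over $1/4$-nets for $x$ and $y$, which contribute at most $9^{q+2p}$ pairs. Since $q\log K=O(p)$, with probability at least $3/4$ we have

$$\sum_{v\in\mathcal D'}|\langle v,y\rangle|^2\le C|y|^2\quad\text{for all }y\in\mathbb C^n\text{ and all }\mathcal D'\subset\mathcal D\text{ of size }q.\tag{4.1}$$

Fix vectors with both properties.

Let $B$ be a $2q\times n$ matrix of independent standard complex Gaussian variables, and put $\delta=1/(48n\sqrt{LK})$. With probability at least $3/4$, $B$ has full rank and $\|B\|\le2n$. For each unit vector $x$, $P(|Bx|\le2\delta)\le(2\delta)^{4q}$. Choose a $\delta/(2n)$-net in the unit sphere of the complex span of each $q$ members of $\mathcal D$. The probability that $|Bx|\le2\delta$ at some net point is at most

$$(LK)^q(6n/\delta)^{2q}(2\delta)^{4q}=4^{-q}.$$

We can therefore fix $B$ of full rank with $\|B\|\le2n$ and $|Bx|\ge\delta|x|$ on all these spans. Let $\mathcal Z=\ker B$. For $z\in\mathbb S$ and $x$ in one of the spans, $2n|z-x|\ge\delta|x|\ge\delta(1-|z-x|)$. Thus

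$$|z-x|\ge\delta/(3n).\tag{4.2}$$

Put $R=3n\sqrt q/\delta$. Let $\tilde w(z)$ be the point nearest to $Rz$ in the convex set

$$\{y\in\mathbb C^n:|\langle v,y\rangle|\le1\text{ for all }v\in\mathcal D\}.$$

Call $v$ *active* if $|\langle v,\tilde w\rangle|=1$. Small displacements orthogonal to all active vectors stay in the set, so $Rz-\tilde w$ lies in the complex span of the active vectors. If at most $q$ vectors are active, (4.2) gives $|\tilde w|\ge\sqrt q$. Otherwise (4.1) gives $|\tilde w|^2\ge q/C$. In either case $w=\tilde w/|\tilde w|$ satisfies (iii).

The nearest-point map is $1$-Lipschitz and commutes with multiplication by $e^{i\varphi}$. Since the convex set contains zero, $\operatorname{Re}\langle Rz,\tilde w\rangle\ge|\tilde w|^2$. These facts prove (ii). ∎

Projecting the $v_\lambda$ onto $w(z)^\perp$ changes their inner products by $O(1/q)$. The next lemma removes that change for nearby indices, which gains a further factor $q^{-2H}$.

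*Lemma 6: There are curves $F_z:[0,\infty)\to w(z)^\perp$ for $z\in\mathbb S$, with $F_z(0)=0$, such that every normalized chord $u(z)=(F_z(t)-F_z(s))/(t-s)^H$ is an invariant $q^C$-Lipschitz function of $z$ and satisfies*

$$\big||u(z)|^2-1\big|\le Cq^{-2H-1}.\tag{4.3}$$

*Proof:* Let $P_z$ be the orthogonal projection onto $w(z)^\perp$. For real summable sequences $a,a'$ on $\mathbb Z^2$, put

$$\kappa_{\lambda\mu}=\operatorname{Re}\big(\langle v_\lambda,w\rangle\overline{\langle v_\mu,w\rangle}\big),\qquad g(a,a')=\sum_\mu a_\mu a'_\mu-\sum_{\lambda,\mu}a_\lambda\kappa_{\lambda\mu}a'_\mu .$$

Then

$$\Big|P_z\sum_\mu a_\mu v_\mu\Big|^2=g(a,a)+\sum_{\mu\ne\mu'}a_\mu a_{\mu'}\langle v_\mu,v_{\mu'}\rangle.\tag{4.4}$$

We work in the Banach algebra of real invariant Lipschitz functions on $\mathbb S$, with norm $\sup|f|+q^{-C_1}\operatorname{Lip}f$. For a large constant $C_1\ge1$, Lemma 5 shows that every $\kappa_{\lambda\mu}$ has norm at most $\eta=C_1/q$. Let $r=1/(32C_0\eta)$. For large $q$, we have $\eta\le1/32$, $1\le r\le q$, and $|\mathcal N_r(\lambda)|\le1/(32\eta)$.

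Let $e_\lambda$ denote the coordinate sequences. We claim that there are sequences $y_\lambda=e_\lambda+\alpha_\lambda$, with entries in the algebra, such that:

- $\alpha_\lambda$ is supported on $\{\lambda\}\cup\mathcal N_r(\lambda)$, and each of its entries has norm at most $8\eta$;
- $g(y_\lambda,y_\lambda)=1$, and $g(y_\lambda,y_\mu)=0$ for $\mu\in\mathcal N_r(\lambda)$.

The first condition implies that the norms of the entries of $\alpha_\lambda$ sum to at most $1/2$.

By the Arzelà–Ascoli theorem and a diagonal argument, it suffices to prove the claim with all indices restricted to a finite set. We proceed in increasing order. Seek $y=e_\lambda+\sum_{\mu'\in\mathcal N_r(\lambda)}x_{\mu'}e_{\mu'}$ satisfying

$$\sum_{\mu'\in\mathcal N_r(\lambda)}g(e_{\mu'},y_\mu)\,x_{\mu'}=-g(e_\lambda,y_\mu)\quad\text{for }\mu\in\mathcal N_r(\lambda).$$

The coefficient matrix differs from the identity by entries of norm at most $10\eta$, so the difference has row sums less than $1/2$. The right side has norm at most $2\eta$, because $y_\mu$ vanishes at $\lambda$. The Neumann series gives a solution whose entries have norm at most $4\eta$. Then $g(y,y)-1$ has norm at most $\eta/2+(9/8)^2\eta\le2\eta$. By the binomial series, $g(y,y)^{-1/2}-1$ also has norm at most $2\eta$. Taking $y_\lambda=g(y,y)^{-1/2}y$ proves the claim.

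Now define

$$F_z(t)=\sum_\lambda\phi_\lambda(t)\,P_z\sum_\mu(y_\lambda)_\mu(z)\,v_\mu .$$

The normalized chords are invariant, and the Lipschitz bound follows from $\sum|b_\lambda|\le C$. The quantity $|u(z)|^2$ is given by (4.4) with $a=\sum_\lambda b_\lambda y_\lambda$. The bounds on $\alpha_\lambda$ give $|g(y_\lambda,y_{\lambda'})|\le24\eta$ for all $\lambda\ne\lambda'$. Hence, by the claim and (3.2),

$$|g(a,a)-1|\le C\eta r^{-2H}\le Cq^{-2H-1}.$$

It remains to bound the last sum in (4.4). Let $\mu=(j,k)$ and $\mu'=(j',k')$ be distinct indices in the supports of $y_\lambda$ and $y_{\lambda'}$, respectively. Then

$$0\le j_\lambda-j\le\theta^{-1}\log_2q,\qquad 2^j|\xi_\lambda-\xi_\mu|\le q,$$

and likewise for $\lambda'$ and $\mu'$. If $j=j'$, it follows that $d(\lambda,\lambda')>|k-k'|-2q$. If $|j-j'|\ge L$, it follows that $d(\lambda,\lambda')\ge2^{\theta L}/q\ge K$.

By Lemma 5(i), $\langle v_\mu,v_{\mu'}\rangle$ therefore vanishes unless $d(\lambda,\lambda')>p/2$. It is $O(\sqrt{(\log q)/p})$ unless $d(\lambda,\lambda')>K/2$. Each $y_\lambda$ has absolute sum at most $3/2$, so (3.2) bounds the last sum in (4.4) by

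$$C\sqrt{\log q}\;p^{-2H-1/2}+CK^{-2H}\le Cq^{-2H-1}.\qquad∎$$

## 4.2 From Curves to Matrices

Clifford multiplication on $\mathbb C^n$ acts on a space of dimension $2^n$. The motion of the hyperplane lets us replace that space by one whose dimension contains only $O(q)$ factors of two.

*Lemma 7: There is a matrix curve with error at most $Cq^{-2H-1}$ whose order $m_1$ is $2^{2q+1}$ times an odd number and satisfies $\log m_1\le Cq^\sigma\log^3q$.*

*Proof:* Put $n'=n-2q=\dim\mathcal Z$. Let $\mathcal P_N\subset L^2(\mathbb S)$ consist of the homogeneous holomorphic polynomials of degree $N$ on $\mathcal Z$, and let $\pi$ be the orthogonal projection onto $\mathcal P_N$.

A function satisfying $\psi(e^{i\varphi}z)=e^{iN\varphi}\psi(z)$ expands in spherical harmonics of degrees $N,N+2,\dots$, and its component of degree $N$ lies in $\mathcal P_N$. On such functions, the lowest eigenvalue $\lambda_N$ of $-\Delta$ thus has eigenspace $\mathcal P_N$, and the next eigenvalue is $\lambda_N+4N+4n'$. For $\psi\in\mathcal P_N$ and a real invariant Lipschitz function $f$, integration by parts gives

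$$\int|\nabla(f\psi)|^2-\lambda_N\int|f\psi|^2=\int|\nabla f|^2|\psi|^2.$$

Consequently,

$$\|(1-\pi)f\psi\|\le\frac{\operatorname{Lip}f}{2\sqrt N}\,\|\psi\|.\tag{4.5}$$

Let $\Lambda$ be the exterior algebra of $\mathbb C^n$, and let $\mathsf a(v)$ be exterior multiplication by $v$. These operators anticommute and satisfy $\mathsf a(v)^*\mathsf a(v')+\mathsf a(v')\mathsf a(v)^*=\langle v,v'\rangle$. Put

$$\gamma(v)=\mathsf a(v)+\mathsf a(v)^*,\qquad\Pi(z)=\mathsf a(w(z))\,\mathsf a(w(z))^*.$$

Then $\gamma$ is real-linear, $\gamma(v)^2=|v|^2$, and $\Pi$ is an invariant function whose values are orthogonal projections. If $v\perp w(z)$, then $\gamma(v)$ anticommutes with both factors of $\Pi(z)$, and so commutes with $\Pi(z)$.

For an invariant function $f$ with values in the operators on $\Lambda$, define $\mathcal T(f)\psi=\pi(f\psi)$ on $\mathcal H_N=\mathcal P_N\otimes\Lambda$. Consider the functions $\Pi$ and $\gamma(u)$, where $u$ is any normalized chord from Lemma 6. Each is a sum of at most $2n^2$ constant contractions multiplied by real invariant $q^C$-Lipschitz functions. By (4.5), any two of them satisfy

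$$\|\mathcal T(ff')-\mathcal T(f)\mathcal T(f')\|=\|\pi f(1-\pi)f'\pi\|\le q^CN^{-1/2}\le q^{-3},\tag{4.6}$$

once $N>n$ is a sufficiently large fixed power of $q$.

By (4.6), the spectrum of $\mathcal T(\Pi)$ lies within $O(q^{-3})$ of $\{0,1\}$. Let $Q$ be its spectral projection for eigenvalues above $1/2$. Then $Q=\mathcal T(\Pi)+O(q^{-3})$, so $Q$ commutes with $\mathcal T(\gamma(u))$ up to $O(q^{-3})$. By (4.3),

$$\big(Q\,\mathcal T(\gamma(u))\,Q\big)^2=Q\,\mathcal T(|u|^2)\,Q+O(q^{-3})=Q+O(q^{-2H-1}).$$

Let $M(t)$ be the Hermitian operator $Q\,\mathcal T(\gamma(F_z(t)))\,Q$ on the range of $Q$, regarded as a real symmetric matrix. It is a matrix curve of order $m_1=2\operatorname{rank}Q$ with the stated error. Also $m_1\le2^{n+1}(N+1)^n$, which gives the bound on $\log m_1$.

It remains to find the power of two dividing $\operatorname{rank}Q$. By Lemma 5(ii), the vector $(1-\tau)w(z)+\tau z$ has norm at least $1/\sqrt2$ for $0\le\tau\le1$. Normalizing it deforms $w$ to the identity through uniformly $q^C$-Lipschitz maps that commute with multiplication by $e^{i\varphi}$. We choose the power $N$ large enough that (4.6) holds for the corresponding projections as well. No eigenvalue then crosses $1/2$ during the deformation, so we may compute the rank with $w(z)=z$.

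Choose orthonormal coordinates with $\mathcal Z=\mathbb C^{n'}\times\{0\}$, and let $\mathsf a_i$ be exterior multiplication by the $i$th basis vector. On $\bigoplus_{j\ge0}\mathcal H_j$, define the Koszul operators

$$D=\sum_{i\le n'}z_i\mathsf a_i,\qquad D'=\sum_{i\le n'}\partial_i\mathsf a_i^*.$$

The anticommutation relations give

$$D^2=0,\qquad \mathcal E:=DD'+D'D=j+\sum_{i\le n'}\mathsf a_i^*\mathsf a_i\ \ge\ j\quad\text{on }\mathcal H_j.\tag{4.7}$$

The monomial $z^\alpha$ has squared norm proportional to $\alpha!/(n'-1+|\alpha|)!$. Hence $\pi(\bar z_i\psi)=\partial_i\psi/(N+n')$ for $\psi\in\mathcal P_{N+1}$. Since $1-\Pi=\mathsf a(z)^*\mathsf a(z)$, we obtain

$$1-\mathcal T(\Pi)=D^*D=\frac{D'D}{N+n'}\quad\text{on }\mathcal H_N.$$

By (4.7), $(D'D)^2=D'D\,\mathcal E$. Every nonzero eigenvalue of the Hermitian operator $D'D$ on $\mathcal H_N$ is therefore at least $N$. As $N>n'$, the range of $Q$ is exactly the kernel of $D$ in $\mathcal H_N$.

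Let $k_j$ be the dimension of the kernel of $D$ in $\mathcal H_j$. For $j\ge1$, the invertible operator $\mathcal E$ agrees with $DD'$ on that kernel, so it maps the kernel injectively into $D\mathcal H_{j-1}$. Since $D^2=0$, the kernel equals $D\mathcal H_{j-1}$. Thus

$$k_j+k_{j-1}=\dim\mathcal H_{j-1}\equiv0\pmod{2^n}.$$

The kernel in $\mathcal H_0=\Lambda$ is $\bigcap_{i\le n'}\ker\mathsf a_i$, which has dimension $2^{n-n'}=2^{2q}$. Therefore

$$\operatorname{rank}Q=k_N\equiv(-1)^N2^{2q}\pmod{2^n}.$$

Since $n>2q$, this rank is $2^{2q}$ times an odd number. ∎

*Proof of Theorem 3:* Let $m_2=2^{\lceil q^\sigma\rceil}$. By Theorem 2, there is a matrix curve of order $m_2$ with error at most $Cq^{-\sigma(2H+1/2)}=Cq^{-2H-1}$. For large $q$, we have $\gcd(m_1,m_2)=2^{2q+1}$. Every multiple of $2^{2q+1}$ that is at least $m_1m_2$ is then a nonnegative integer combination of $m_1$ and $m_2$.

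Direct sums preserve the error bound. We thus obtain a matrix curve of order $m$ with error at most $Cq^{-2H-1}$ whenever

$$2q+1\le\nu\qquad\text{and}\qquad Cq^\sigma\log^3q\le\log m.\tag{4.8}$$

Given $m$, take

$$q=\big\lfloor c\min\{\rho,(\ell/\log^3\ell)^{1/\sigma}\}\big\rfloor$$

with $c$ small. If $q$ exceeds the threshold required in this section, then (4.8) holds and gives the theorem. Otherwise the asserted bound is at least one for a suitable $C$, and the zero curve suffices. ∎

We finish by recording where the bounds meet.

*Corollary 1: Let $H\in(0,1)$ with $H\ne1/2$.*

*(i) For $\nu\ge1$, $\varepsilon_H(2^\nu)\asymp\nu^{-2H-1/2}$.*

*(ii) If $\rho^\sigma\le\ell/\log^3\ell$, then $\varepsilon_H(m)\asymp\rho^{-2H-1}$. For each $\nu$, this covers $m=2^\nu b$ for all sufficiently large odd $b$.*

*(iii) Along any sequence of dimensions, $\varepsilon_H(m)\to0$ if and only if $\nu\to\infty$.*

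*(iv) As $\varepsilon\downarrow0$, the least $m$ with $\varepsilon_H(m)\le\varepsilon$ satisfies $\log m\asymp\varepsilon^{-2/(4H+1)}$. The least $\nu$ occurring among all $m$ with $\varepsilon_H(m)\le\varepsilon$ satisfies $\nu\asymp\varepsilon^{-1/(2H+1)}$.*

*Proof:* Parts (i) and (iii) follow from Theorems 1 and 2, and part (ii) from Theorems 1 and 3. In (iv), Theorem 1 gives both lower bounds, and (i) and (ii) give the respective upper bounds. ∎
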